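# On the Individual-Sample Information in Transfer Learning: An Exact High-Dimensional Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic bounds for transfer learning are stated in terms of the mutual information $I(W;Z_i)$ between the learned hypothesis and one training sample. For empirical risk minimization (ERM), this quantity has been computed only in special cases, and estimating it by retraining is impractical in high dimension. We determine it for weighted, regularized ERM over linear predictors when the dimension $d$ is proportional to the sample size $n$. The features are Gaussian outside a fixed number of directions, and the domains may differ in covariance, mean and labelling rule. For a class of smooth convex losses that includes the logistic and squared losses, we prove that
$$I(W;Z_i)=\tfrac12\operatorname{tr}(G_iG^{-1})+\mathbb E\big[-\log(1-h_i)-h_i\big]+O(n^{-c}).$$
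Here $G_i$ is the effective gradient covariance of sample $i$, $G=\sum_iG_i$, and $h_i$ is the leverage of the sample. Thus $d/2$ nats are divided between source and target according to their gradient covariances, and all remaining information comes from leverage. No noise is added to the minimizer. We also identify the information density and estimate $I(W;Z_i)$ consistently from one training run. The proof constructs a flow that deletes one sample while moving the others so that the minimizer stays fixed.

## I. Introduction

A transfer learning algorithm receives samples from a source distribution $\mu$ and a target distribution $\mu'$, and returns a hypothesis $W$ to be used on the target. Wu, Manton, Aickelin and Zhu [1] bound its generalization error and excess risk using the divergence $D(\mu\|\mu')$ and the individual-sample informations $I(W;Z_i)$. The divergence describes the two domains. The informations describe the algorithm, including the weight $\alpha$ that it gives to the target data.

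Several questions in [1] remain open because these informations are unknown. The bounds are hard to optimize over $\alpha$, which enters through the law of $W$. For logistic regression, the informations are estimated in two dimensions by repeated retraining. The InfoBoost algorithm replaces them with a leave-one-out heuristic. Evaluating the bounds in high dimension is left as future work.

The obstacle is that ERM is deterministic and, in general, has no closed form. Stability shows that one sample moves $W$ by a small amount, but a small movement can carry infinite information. One must compare the densities of $W$ with and without the sample, when the only randomness comes from the other samples.

We carry out this comparison. Our contributions are as follows.

1. We give an asymptotically exact formula for $I(W;Z_i)$ when $d\asymp n$ (Theorem 1). It holds for every sample, for any fixed number of domains and for arbitrary domain sizes.
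2. We identify the log-likelihood ratio between a training sample and a fresh sample, given the whole vector $W$ (Theorem 2).
3. We estimate the informations from one fit (Theorem 3). The estimator needs no distributional parameters when the domains share a covariance. Otherwise it needs only the covariances.

Section II reviews related work, and Section III states the main results. Section IV applies them to the bounds of [1], Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Literature Review

### A. Evaluating information-theoretic bounds

Russo and Zou [2] and Xu and Raginsky [3] bound the generalization error using the information between $W$ and the entire sample. This is infinite for the algorithms studied here. Bu, Zou and Veeravalli [4] introduced the individual-sample bound, computed it in Gaussian examples such as mean estimation, and estimated it numerically for logistic regression.

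Exact identities are available for the Gibbs algorithm, including in transfer learning [5]. They concern the symmetrized KL information and use the explicit Gibbs density. Prediction-based quantities [6] are easier to estimate, but differ from the quantity in [1]. Livni [7] proves dimension-dependent information lower bounds for worst-case convex problems. To our knowledge, no asymptotically exact expression for $I(W;Z_i)$ was available for regularized logistic regression with $d\asymp n$, even with one domain.

### B. High-dimensional ERM and membership inference

The asymptotic behaviour of convex ERM with $d\asymp n$ is well understood [8]–[11], and we use standard leave-one-out estimates from this literature. Those results describe predictions and regular functions of $W$. Such approximations do not give upper bounds on mutual information.

In membership inference, the optimal test is known for empirical means [12], [13], where a Mahalanobis term like our first term appears. Tan et al. [14] analyze attacks on high-dimensional logistic regression that observe a prediction. Per-sample vulnerability scores that avoid retraining are proposed in [15]. Theorem 2 concerns an observer who sees all $d$ parameters.

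### C. Origins of the method

The closest formula arises in objective perturbation [16], where a random linear term is added to the training objective. The gradient of a sample can then be absorbed into the added noise. Redberg and Wang [17] obtain the resulting per-instance privacy loss, which has a linear term, a quadratic term and a leverage term. We show that unperturbed ERM has a likelihood ratio of the same form, with the other samples supplying the noise.

The use of data randomness in place of added noise goes back to noiseless privacy [18]. Replacing data while preserving the trained model is known as forging [19]. The change-of-measure formula for flows that we use is classical [20].

## III. Problem Formulation and Main Results

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

### A. Weighted empirical risk minimization

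We observe independent samples $Z_i=(x_i,y_i)\in\mathbb R^d\times\mathcal Y$, $i=1,\dots,n$, where $\mathcal Y\subseteq\mathbb R$. Domain $a$ has distribution $\mu_a$, sample size $n_a$ and weight $\gamma_a$. A sample index on a domain parameter refers to the domain of that sample. Put $\ell_i(u)=\gamma_i\ell(u,y_i)$ and
$$W=\arg\min_w F(w),\qquad F(w)=\sum_{i=1}^n\ell_i(x_i^\top w)+g(w),\qquad g(w)=\sum_{l=1}^d\rho_l(\sqrt n\,w_l).\tag{1}$$

With $\beta n$ target samples and $(1-\beta)n$ source samples, the weights $\gamma_T=\alpha/\beta$ and $\gamma_S=(1-\alpha)/(1-\beta)$ give the regularized $\alpha$-weighted ERM of [1]. One admissible penalty is $g(w)=n\lambda|w-w^\circ|^2/2$, where $w^\circ$ may be a fixed pre-trained hypothesis.

Fix an integer $M\ge2$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $M$. All statements are for $n\ge n_0(M)$.

**Assumption 1 (Size).** There are at most $M$ domains. The ratio $d/n$ and all weights $\gamma_a$ lie in $[1/M,M]$.

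**Assumption 2 (Data).** Each domain has a distribution of the form
$$\mu_a(dx,dy)=e^{\omega_a(\Theta_a^\top x,\,y)}\,\mathcal N(0,\Sigma_a)(dx)\,\nu_a(dy).$$
Here $\nu_a$ is a probability measure, $\Theta_a$ has $k\le M$ orthonormal columns, and the eigenvalues of $\Sigma_a$ lie in $[1/M,M]$. With $t=\Theta_a^\top x$,
$$\mathbb E_{\mu_a}e^{(|t|^2+y^2)/M}\le2,\qquad \omega_a\le M(1+|t|^2+y^2),\qquad|\nabla_t\omega_a|\le M(1+|t|+|y|),$$
and $\nabla_t\omega_a$ is $M$-Lipschitz in $(t,y)$.

**Assumption 3 (Smoothness).** The loss is convex in $u$. Its $u$-derivatives $\ell',\ell'',\ell'''$ are $M$-Lipschitz in $(u,y)$, and $|\ell'(0,y)|\le M(1+|y|)$. Each $\rho_l''$ is $M$-Lipschitz with values in $[1/M,M]$. The minimizer $w^\circ$ of $g$ satisfies $|w^\circ|\le M$.

**Assumption 4 (Non-degeneracy).**

(i) For all $a$ and $w$, $\ \mathbb E_{\mu_a}|\ell'(x^\top w,y)|^{-1/M}\le Me^{M|w|^2}$.

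(ii) For each $y$, the function $\psi(u,y)=\partial_u[u\ell'(u,y)]$ has at most $M$ zeros, and $\int_{-b}^b|\psi(u,y)|^{-1/M}du\le Me^{M(b+|y|)}$ for all $b>0$.

**Example 1 (Classification).** Assumption 2 covers Gaussian features with logistic labels, and mixtures of two Gaussians with a common covariance, when the means and coefficient vectors have bounded norm. The logistic loss satisfies Assumptions 3 and 4. Indeed, $|\ell'|\ge e^{-|u|}/2$, and $\psi(u,1)=\mathrm s(-u)(u\,\mathrm s(u)-1)$ has one simple zero, where $\mathrm s$ is the sigmoid.

**Example 2 (Regression).** Linear models with Gaussian features and non-degenerate Gaussian noise are covered, with the squared or log-cosh loss. The residual has a bounded density, which gives 4(i). For 4(ii), $\psi=2u-y$ in the first case. In the second, $\psi=\operatorname{sech}^2(u-y)\,[\tfrac12\sinh(2u-2y)+u]$, and the bracket has slope at least $2$.

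### B. The individual-sample information

Define
$$v_i=\ell_i'(x_i^\top W),\qquad h_i=\ell_i''(x_i^\top W)\,x_i^\top[\nabla^2F(W)]^{-1}x_i\in[0,1),$$
$$G_i=\mathbb E[v_i^2]\,\Sigma_i,\qquad G=\sum_{i=1}^nG_i,\qquad\varphi(h)=-\log(1-h)-h .$$
The gradient of sample $i$ is $v_ix_i$, and $h_i$ is its usual leverage.

**Theorem 1 (Individual-sample information of ERM).** *Under Assumptions 1–4, for every $i$,*
$$I(W;Z_i)=\frac12\operatorname{tr}(G_iG^{-1})+\mathbb E\,\varphi(h_i)+O(n^{-c}).\tag{2}$$

The proof is in Appendix D, using the lemmas of Appendices A–C. Its idea is to lower the weight of $Z_i$ continuously to zero while moving the other feature vectors to replace the lost gradient. The minimizer does not change, so the likelihood cost of this motion bounds the information from above. That cost turns out to be asymptotically a function of $(W,Z_i)$ alone, which makes the bound exact.

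Summing (2) over $i$ gives the following.

**Corollary 1 (Sum rule).**
$$\sum_{i=1}^nI(W;Z_i)=\frac d2+\sum_{i=1}^n\mathbb E\,\varphi(h_i)+O(n^{1-c}).$$

**Remark 1.** The weights and the domain shift determine how the first $d/2$ nats are divided, but do not change their total. Regularization can reduce only the leverage part of the sum. In particular, with one domain and $d/n$ fixed above $4$, the bound $\sqrt{I(W;Z_i)/2}$ for a $[0,1]$-valued loss is vacuous for every admissible penalty.

**Remark 2.** The formula does not depend on infinite precision. It also holds for $I(\widehat W;Z_i)$ whenever $\widehat W$ is a function of $W$ with $|\widehat W-W|\le1/n$. See Appendix D.

### C. The information density

Let $\imath=\log\frac{dP_{WZ_i}}{d(P_W\otimes\mu_i)}$. For $z=(x,y)$, write $v=\gamma_i\ell'(x^\top w,y)$ and $v'=\gamma_i\ell''(x^\top w,y)$.

**Theorem 2 (Information density).** *Under Assumptions 1–4, there are deterministic numbers $\tau,\kappa\ge0$ and a deterministic map $A:\mathbb R^d\to\mathbb R^d$, depending on the domain of $i$, such that*
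$$f(w,z)=-v\,x^\top A(w)-\tfrac12\tau v^2+\log(1+\kappa v')\tag{3}$$
*satisfies $|\imath(W,Z_i)-f(W,Z_i)|\le n^{-c}$ with probability $1-O(n^{-c})$.*

Appendix E contains the proof. The map $A$ is given by (13), with its finitely many parameters set to deterministic values. By the Neyman–Pearson lemma, $\imath$ is the optimal statistic for deciding from $W$ whether $z$ was in the training set. Theorem 2 reduces it to a function of the label and two inner products, $x^\top W$ and $x^\top A(W)$.

## IV. Applications and Extensions

### A. Estimation from one training run

Let $I_a$ be the common value of $I(W;Z_i)$ in domain $a$. Define
$$\widehat G_a=\Big(\sum_{i\in a}v_i^2\Big)\Sigma_a,\qquad\widehat I_a=\frac1{2n_a}\operatorname{tr}\Big[\widehat G_a\Big(\sum_b\widehat G_b\Big)^{-1}\Big]+\frac1{n_a}\sum_{i\in a}\varphi(h_i).$$

**Theorem 3 (Single-run estimator).** *Under Assumptions 1–4, if $n_a\ge n/M$, then $|\widehat I_a-I_a|\le n^{-c}$ with probability at least $1-e^{-n^c}$.*

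The proof is in Appendix F. If the matrices $\Sigma_a$ coincide, they cancel, and the first term becomes
$$\frac d{2n_a}\cdot\frac{\sum_{i\in a}v_i^2}{\sum_iv_i^2}.$$
The estimator then uses only the fitted loss derivatives and one inverse Hessian.

### B. Computable transfer bounds

Corollary 2 of [1] applies to every algorithm, so the loss used for evaluation may differ from the training loss. Take an evaluation loss in $[0,1]$, and let $\mathrm{gen}$ be the target risk minus the $\alpha$-weighted empirical risk. That corollary states
$$|\mathbb E\,\mathrm{gen}|\le\alpha\sqrt{I_T/2}+(1-\alpha)\sqrt{(I_S+D(\mu\|\mu'))/2}.$$
Theorem 3 and a union bound give the following.

**Corollary 2.** *Suppose that $\beta\in[1/M,1-1/M]$ and that Assumptions 1–4 hold for each $\alpha$ in a grid of at most $n$ values. With probability at least $1-e^{-n^c}$, simultaneously over the grid, the right side above equals*
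$$\alpha\sqrt{\widehat I_T/2}+(1-\alpha)\sqrt{(\widehat I_S+D(\mu\|\mu'))/2}+O(n^{-c}).$$

Given the divergence, or an upper bound on it, the bound can therefore be minimized over the grid with one fit per value of $\alpha$.

## V. Examples

### A. Ridge regression transfer

Let $\ell=(u-y)^2/2$, $g=n\lambda|w|^2/2$ and $\Sigma_T=\Sigma_S=\mathrm{Id}$. Write $H=\nabla^2F$. By Lemma 5 below, $\operatorname{tr}H^{-1}$ concentrates at a number $\kappa$, and the leverages in domain $a$ concentrate at
$$h_a=\frac{\gamma_a\kappa}{1+\gamma_a\kappa}.$$
The identity $\operatorname{tr}(H^{-1}H)=d$ shows that, up to $O(n^{-c})$, $\kappa$ is the positive solution of
$$\lambda\kappa+\beta h_T+(1-\beta)h_S=d/n .$$

The training residual is $1-h_i$ times the leave-one-out residual. Hence $\mathbb Ev_i^2=h_a^2\mathcal E_a/\kappa^2+O(n^{-c})$, where $\mathcal E_a$ is the expected squared test error in domain $a$. Theorem 1 gives
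$$I_a=\frac d{2n}\cdot\frac{h_a^2\mathcal E_a}{\beta h_T^2\mathcal E_T+(1-\beta)h_S^2\mathcal E_S}+\varphi(h_a)+O(n^{-c}).$$

Under pooling, that is $\alpha=\beta$, the domain that is predicted less accurately reveals more information per sample. With one domain and $d<n$, the leading expression tends to $-\log(1-d/n)-d/(2n)$ as $\lambda\downarrow0$. For $d\ge n$ it diverges.

InfoBoost [1] measures information by the change in a prediction when its sample is deleted. Here that change is asymptotically $\kappa v_i$. Its mean square determines the first term of the formula after normalization, but it does not account for the leverage term.

### B. Few target samples

Suppose there is one source and $n_T\le\sqrt n$. The target contributes negligibly to $G$, so
$$I_T=\frac{\mathbb Ev_T^2}{\mathbb Ev_S^2}\cdot\frac{\operatorname{tr}(\Sigma_T\Sigma_S^{-1})}{2n}+\mathbb E\varphi(h_T)+O(n^{-c}),$$
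where the subscripts denote a sample from the indicated domain. A poor fit on the target and a mismatch of covariances thus multiply each other.

## VI. Concluding Remarks

We have determined the algorithm-dependent quantities in the transfer bounds of [1] for a standard family of high-dimensional learners, and shown how to estimate them from one fit.

The results require features that are Gaussian outside a fixed number of directions, a smooth strongly convex penalty, and $d\asymp n$. They do not estimate $D(\mu\|\mu')$, and the exponent $c$ has not been optimized. We do not know whether (2) extends to general non-Gaussian features or to nonsmooth penalties.

## Appendix A. Notation and Non-degeneracy

Relabel the sample of interest as $Z_0=(x_0,y_0)$. The index $j$ runs over the other $n-1$ samples. Their features are the rows of $X$, and their labels form the vector $y$. For $s\in[0,1]$, let
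$$F_s(w)=g(w)+\sum_j\ell_j(x_j^\top w)+s\,\ell_0(x_0^\top w),\qquad H_s=\nabla^2F_s,\qquad W_s=\arg\min F_s .$$
Then $H_s\succeq(n/M)\mathrm{Id}$, $W_1=W$, and $W_0$ is independent of $Z_0$.

An event is *overwhelming* if its complement has probability at most $e^{-n^{c'}}$ for some $c'>0$ and all large $n$. We write $\xi\prec b$ if $|\xi|\le n^\varepsilon b$ is overwhelming for every $\varepsilon>0$, with constants depending only on $M$ and $\varepsilon$. By strong convexity, $|W_s|$, $v_i$ and $\varphi(h_i)$ are bounded by polynomials in $n$ and the data. Complements of overwhelming events therefore contribute negligibly to their expectations.

By Assumption 2, each feature vector can be written as
$$x=\Gamma_at+\widetilde\Sigma_a^{1/2}\xi,\tag{4}$$
where $\xi$ is standard Gaussian and independent of $(t,y)$. Here $\|\Gamma_a\|\le C$, and $0\preceq\widetilde\Sigma_a\preceq\Sigma_a$ differs from $\Sigma_a$ by a matrix of rank $k$. For a vector $b$ and a matrix $Q$ independent of $x$, Gaussian tail bounds and the Hanson–Wright inequality [21] give
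$$x^\top b\prec|b|,\qquad x^\top Qx-\operatorname{tr}(\Sigma_aQ)\prec\sqrt n\,\|Q\|.\tag{5}$$
The following event is also overwhelming:
$$\|X\|\le C\sqrt n,\qquad\sum_j(|t_j|^2+y_j^2)\le Cn.\tag{6}$$
On it, strong convexity gives $|W_0|\le C$. Since $\nabla F_1(W_0)=\ell_0'(x_0^\top W_0)x_0$, we obtain
$$|W_1-W_0|\prec n^{-1/2},\qquad x_0^\top W_1\prec1.\tag{7}$$
The same argument, removing sample $j$ from $F_0$, gives $\max_j|x_j^\top W_0|\prec1$.

A *configuration* is a triple $(w,X,y)$ with $w$ arbitrary. For a configuration, put $u_j=x_j^\top w$ and let $v_j,v_j',v_j''$ be the first three derivatives of $\ell_j$ at $u_j$. We use the same notation for index $0$, but the vectors $u$ and $v$ exclude that index. Put $\psi_j=v_j+u_jv_j'$ and $\Psi=\sum_j\psi_j^2$. The configuration is *$B$-regular* if
$$B^{-1}\le|w|\le B,\quad\|X\|\le B\sqrt n,\quad\max_j\{|u_j|,|t_j|,|y_j|\}\le B,\quad|v|^2\ge n/B,\quad\Psi\ge n/B .$$

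For $w\ne0$, define
$$\sigma_a^2=w^\top\Sigma_aw,\qquad e_a=\Sigma_aw/\sigma_a^2,\qquad\Sigma_a^\perp=\Sigma_a-\sigma_a^2e_ae_a^\top .$$
Let $P_w$ be the orthogonal projection onto $w^\perp$. Since $b^\top\Sigma_a^\perp b=\min_\lambda(b-\lambda w)^\top\Sigma_a(b-\lambda w)$, we have $\Sigma_a^\perp w=0$ and $\Sigma_a^\perp\succeq P_w/M$.

The next two lemmas use three estimates. First, $\nabla g(W_0)=-X^\top v(W_0)$ and strong convexity imply
$$|v(w^\circ)|\le(1+C\|X\|^2/n)\,|v(W_0)|.\tag{8}$$
The same holds with $W_1$ in place of $W_0$, and with the minimizer $w^*$ of $g+\ell_0(x_0^\top\cdot)$ in place of $w^\circ$.

Second, let $\mathbb P^\circ$ be the law under which all $x_j\sim\mathcal N(0,\Sigma_j)$ and $y_j\sim\nu_j$ are independent. The true law has density at most $\exp\{M\sum_j(1+|t_j|^2+y_j^2)\}$ with respect to it. Fix $w\ne0$. Under $\mathbb P^\circ$, the $u_j\sim\mathcal N(0,\sigma_j^2)$ are independent, and the vectors $x_j-u_je_j\sim\mathcal N(0,\Sigma_j^\perp)$ are independent of them. Given $(u,y,Z_0)$, the vector $P_w\nabla F_s(w)$ is therefore Gaussian with covariance at least $|v|^2P_w/M$. Hence
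$$\mathbb P^\circ\big(|\nabla F_s(w)|\le r\mid u,y,Z_0\big)\le\Big(\frac{Cr}{|v|\sqrt d}\Big)^{d-1}.\tag{9}$$
This also holds at $w=0$, by projecting onto any hyperplane.

Third, let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Summing Assumption 4(ii) over unit intervals gives, for $1\le q\le2$,
$$\int\phi_\sigma(u)^q|\psi_j(u)|^{-1/M}du\le\sigma^{-q}e^{C(1+\sigma^2+|y_j|)}.\tag{10}$$

**Lemma 1.** *For every $\varepsilon>0$, it is overwhelming that $(W_0,X,y)$ is $n^\varepsilon$-regular and $|v(W_0)|^2\ge cn$.*

*Proof.* Work on (6). The upper bounds have been shown above.

By Assumption 4(i), each of the independent variables $|v_j(w^\circ)|$ exceeds a constant $c$ with probability at least $3/4$. Hoeffding's inequality and (8) give $|v(W_0)|\ge c\sqrt n$ overwhelmingly.

On (6), $\nabla F_0$ is $Cn$-Lipschitz and $v$ is $C\sqrt n$-Lipschitz in $w$. Put $\eta=n^{-\varepsilon/2}$ and $\eta_1=\eta^{1/(2M)}$. If $|W_0|\le\eta_1$, then $|\nabla F_0(0)|\le Cn\eta_1$ and $|v(0)|\ge c\sqrt n$. By (9), this has probability at most $e^{Cn}(C\eta_1)^{d-1}$. We may therefore assume that $|W_0|\ge\eta_1$ and $\max_j|u_j|\le1/\eta_1$.

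Suppose that $\Psi(W_0)\le n\eta^2$. Let $r=\eta\eta_1$, and take an $r$-net of the ball of radius $C$ with at most $(C/r)^d$ points. We have $|\psi_j(u)-\psi_j(\tilde u)|\le C(1+|u|)|u-\tilde u|$. The net point $w$ nearest to $W_0$ thus satisfies
$$|w|\ge\eta_1/2,\qquad\Psi(w)\le Cn\eta^2,\qquad|v(w)|\ge c\sqrt n,\qquad|\nabla F_0(w)|\le Cnr .$$

By the AM–GM inequality, the second condition implies $\prod_j|\psi_j|\le(C\eta)^{n-1}$. Fix $w$ and labels compatible with (6). Markov's inequality and (10) bound the $\mathbb P^\circ$-probability of this event by $(C\eta^{1/M}/\eta_1)^{n-1}=(C\eta_1)^{n-1}$. Applying (9) conditionally on $u$ and summing over the net bounds the total probability by
$$e^{Cn}(C/r)^d(Cr)^{d-1}(C\eta_1)^{n-1}\le e^{-n}.\qquad∎$$

A rare event could still carry infinite information. The next lemma excludes this.

**Lemma 2.** *There are a probability measure $Q_*$ on $\mathbb R^d$ and an integer-valued function $N\ge n$ of the data such that $\mathbb EN^q\le C_qn^{Cq}$ for all $q\ge1$, and*
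$$\mathbb P(W_1\in E,\ N=m\mid Z_0)\le e^{m^C}Q_*(E)$$
*for every $m$ and every Borel set $E$.*

*Proof.* Let $N$ be the least integer $m\ge n$ such that $\|X\|,|x_0|,|y_0|,\max_j|y_j|\le m$ and $|v(w^*)|\ge e^{-m}$. Assumption 4(i) gives
$$\mathbb P(|v(w^*)|<e^{-m}\mid Z_0)\le Ce^{M|w^*|^2-m/M}.$$
Since $|w^*|$ is polynomially bounded in $Z_0$, the moment bounds follow.

On $\{N=m\}$ we have $|W_1|\le m^C$, the gradient $\nabla F_1$ is $m^C$-Lipschitz, and (8) gives $|v(W_1)|\ge m^{-C}e^{-m}$. Fix $w$ with $0<|w|\le m^C$. For small $r$, the event $\{|W_1-w|\le r,\ N=m\}$ implies that:

- $|v(w)|\ge e^{-m^C}$;
- $|\nabla F_1(w)|\le m^Cr$;
- $\sum_ju_jv_j$ lies in an interval of length $m^Cr$ determined by $(w,Z_0)$.

The third statement follows from the second by taking the inner product with $w$.

The map $u\mapsto u\ell_j'(u)$ has derivative $\psi_j$ and at most $M+1$ monotone pieces. Apply a change of variables and (10) with $q=1+1/M$. Under $\mathbb P^\circ$, given labels bounded by $m$, the density of $u_jv_j$ then has $L^q$ norm at most $e^{m^C}/|w|$. By Young's inequality, the convolution of $M+1$ such densities is bounded by $e^{m^C}|w|^{-M-1}$. The same bound holds for the density of the whole sum.

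Combining this with (9) and the change of measure gives
$$\mathbb P(|W_1-w|\le r,\ N=m\mid Z_0)\le e^{m^C}|w|^{-M-1}r^d$$
for every such $w$ and all small $r$. By (9), there is no atom at $0$. Differentiation of measures now bounds the density of this part of the law by $e^{m^C}|w|^{-M-1}$, supported on $|w|\le m^C$. Take $Q_*$ with density proportional to $|w|^{-M-1}e^{-|w|}$. Its normalizing constant is at most $e^{n^C}$. ∎

## Appendix B. The Compensating Field

We write $O_B(b)$ for a quantity bounded by $CB^Cb$. Fix $y$ and $Z_0$. The derivative of $\nabla F_0(w)$ with respect to $X$, in a direction $U$ with rows $U_j$, is
$$\mathcal DU=\sum_j\big(v_jU_j+v_j'x_j\,w^\top U_j\big).$$
We first solve $\mathcal DU=x_0$. Where $w\ne0$, $v\ne0$ and $\Psi>0$, put
$$K=\sum_jv_j^2\Sigma_j^\perp+nww^\top,\qquad b=\sum_j\psi_j(v_je_j+v_j'x_j),$$
$$U_j^{(1)}=v_j\Sigma_j^\perp K^{-1}x_0,\qquad U_j^{(2)}=\frac{\psi_je_j-v_j\Sigma_j^\perp K^{-1}b}{\Psi},\qquad U=U^{(1)}+u_0U^{(2)} .$$
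These satisfy
$$w^\top U^{(1)}_j=0,\qquad w^\top U_j^{(2)}=\psi_j/\Psi,\qquad(K-nww^\top)K^{-1}=P_w,\qquad w^\top b=\Psi .$$
Consequently $\mathcal DU^{(1)}=P_wx_0$ and $\mathcal DU^{(2)}=(b-P_wb)/\Psi=w/|w|^2$, so that
$$\mathcal DU=x_0.\tag{11}$$
At a $B$-regular configuration with $|x_0|\le B\sqrt n$, we have $|b|=O_B(n)$ and
$$\|K^{-1}\|=O_B(n^{-1}),\qquad|U_j^{(1)}|=O_B(n^{-1/2}),\qquad|U_j^{(2)}|=O_B(n^{-1}).\tag{12}$$

Let $V_s(X)$ be $v_0U$ evaluated at $w=W_s(X)$. This field is $C^1$ on its open domain. Let $p$ be the conditional density of $X$ given $y$, put $\omega_j'=\nabla_t\omega_j(t_j,y_j)$, and define
$$\delta(V)=-\frac{\operatorname{div}(pV)}p=\sum_j(\Sigma_j^{-1}x_j-\Theta_j\omega_j')^\top V_j-\operatorname{div}V .$$

To express $\delta(V_s)$, put $\zeta=\sum_jv_j(x_j-u_je_j-\Sigma_j^\perp\Theta_j\omega_j')$ and $\psi_j'=2v_j'+u_jv_j''$. Define the scalar
$$\Xi=\frac1\Psi\Big\{-b^\top K^{-1}\zeta-\sum_j\psi_j'+\sum_j\psi_j\Big[\frac{u_j}{\sigma_j^2}-e_j^\top\Theta_j\omega_j'+v_jv_j'\operatorname{tr}(\Sigma_j^\perp K^{-1})-v_j''x_j^\top H_0^{-1}x_j\Big]\Big\}.$$
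We will need only the concentration of $\Xi$, and never its value.

Let $\theta$ be the vector consisting of $\Xi$, of $\operatorname{tr}(\Sigma_0H_0^{-1})$, and of the following averages for each domain:
$$\theta_{a,1}=\frac1n\sum_{j\in a}v_j^2,\qquad\theta_{a,2}=\frac1n\sum_{j\in a}v_ju_j,\qquad\theta_{a,3}=\frac1n\sum_{j\in a}v_j\omega_j' .$$
It has bounded dimension and depends only on the configuration. Since $K=n(\sum_a\theta_{a,1}\Sigma_a^\perp+ww^\top)$, the following is a function of $(w,\theta)$ alone:
$$A(w,\theta)=K^{-1}\Big[\nabla g(w)+n\sum_a\big(\theta_{a,2}e_a+\Sigma_a^\perp\Theta_a\theta_{a,3}\big)\Big]-\Xi w .\tag{13}$$

**Lemma 3.** *Suppose that $(w,X,y)$ is $B$-regular, $w=W_s(X)$, and $|x_0|/\sqrt n,|y_0|,|u_0|\le B$. Then*
$$\delta(V_s)=-v_0x_0^\top A(w,\theta)-sv_0^2\,x_0^\top K^{-1}x_0+v_0'\,x_0^\top H_s^{-1}x_0+O_B(n^{-1/2}).$$

*Proof.* At fixed $w$, the derivative of the Hessian in direction $U$ is
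$$\dot H[U]=\sum_j\big[v_j'(x_jU_j^\top+U_jx_j^\top)+v_j''(w^\top U_j)x_jx_j^\top\big].$$
Identity (11) holds for all $w$. Differentiating $\mathcal D(v_0U)=v_0x_0$ in $w$ gives
$$\mathcal D\,\partial_w(v_0U)=v_0'x_0x_0^\top-v_0\dot H[U].$$
Also $\partial_XW_s=-H_s^{-1}\mathcal D$. The chain rule and cyclicity of the trace yield the exact identity
$$\delta(V_s)=v_0\big\{\delta_w(U)-\operatorname{tr}(H_s^{-1}\dot H[U])\big\}+v_0'x_0^\top H_s^{-1}x_0,\tag{14}$$
where $\delta_w$ is computed with $w$ held fixed.

*The field $U^{(1)}$.* It depends on $X$ only through $u$, and its rows are orthogonal to $w$. Its divergence at fixed $w$ is therefore $\sum_jw^\top\partial_{u_j}U_j^{(1)}=0$. Since $\Sigma_j^\perp\Sigma_j^{-1}x_j=x_j-u_je_j$, we get $\delta_w(U^{(1)})=x_0^\top K^{-1}\zeta$. Moreover,
$$\operatorname{tr}(H_s^{-1}\dot H[U^{(1)}])=2\sum_a\Big(\sum_{j\in a}v_jv_j'x_j\Big)^{\!\top}H_s^{-1}\Sigma_a^\perp K^{-1}x_0=O_B(n^{-1/2}),$$
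because each inner sum has norm $O_B(n)$.

*The field $U^{(2)}$.* In its second summand, the dependence through $u$ again contributes nothing to the divergence. Only the explicit $x_j$ in $b$ remains. The divergence at fixed $w$ is thus
$$\frac{\sum_j\psi_j'}\Psi-\frac{2\sum_j\psi_j^2\psi_j'}{\Psi^2}-\frac1\Psi\sum_j\psi_jv_jv_j'\operatorname{tr}(\Sigma_j^\perp K^{-1}),$$
and the middle term is $O_B(1/n)$.

In the Hessian term, $2\sum_jv_j'x_j^\top H_s^{-1}U_j^{(2)}=O_B(n^{-1/2})$ by (12). In its remaining part, replacing $H_s^{-1}$ by $H_0^{-1}$ costs $O_B(1/n)$, because their difference has rank at most one and norm $O(1/n)$. Hence
$$\delta_w(U^{(2)})-\operatorname{tr}(H_s^{-1}\dot H[U^{(2)}])=\Xi+O_B(n^{-1/2}).$$

The braces in (14) therefore equal $x_0^\top K^{-1}\zeta+u_0\Xi+O_B(n^{-1/2})$. Finally, substitute the optimality condition $\sum_jv_jx_j=-\nabla g(w)-sv_0x_0$ into $\zeta$. ∎

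## Appendix C. Typical Configurations

The distance between two configurations is
$$\Delta=|w-\tilde w|+\big(|X-\tilde X|_F+|y-\tilde y|\big)/\sqrt n .$$
Call a function of the configuration *stable* if it has bounded dimension, is invariant under permutations within domains, is $O_B(1)$ on $B$-regular configurations, and changes by $O_B(\Delta)$ between any two of them.

**Lemma 4.** *The vector $\theta$ is stable. There is $c_0\in(0,1/4]$ such that every stable function, evaluated at $(W_0,X,y)$, is overwhelmingly within $r_n=n^{-c_0}$ of a deterministic value in its range.*

*Proof.* *Stability.* On regular configurations, the arrays $u,v,v',v'',\psi,\psi',\omega'$ have entries $O_B(1)$ and change by $O_B(\sqrt n\Delta)$ in Eucl. norm. Averages of their products, normalized by $n$, therefore change by $O_B(\Delta)$. The same is true of $n/\Psi$, $\sigma_a^{-2}$, $e_a$, $b/n$ and $\zeta/n$, and of $\Sigma_a^\perp$ and $nK^{-1}$ in operator norm.

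The matrices $H_0/n$, $nH_0^{-1}$ and $X^\top\operatorname{diag}(\psi_jv_j'')X/n$ have operator norm $O_B(1)$. They change by $O_B(\sqrt n\Delta)$ in Frobenius norm. Normalized traces of their products with each other or with $\Sigma_0$ thus change by $O_B(\Delta)$. This covers every term of $\theta$.

*Concentration.* Take $B=n^\varepsilon$ with $\varepsilon$ small. For two data sets whose configurations at $W_0$ are $B$-regular, strong convexity gives
$$|W_0-\widetilde W_0|\le\frac Mn|\nabla\widetilde F_0(W_0)-\nabla F_0(W_0)|=O_B(n^{-1/2})\big(|X-\tilde X|_F+|y-\tilde y|\big).\tag{15}$$
Each coordinate of a stable function is consequently $O_B(n^{-1/2})$-Lipschitz, on the regular set, in the variables $(t_j,y_j,\xi_j)_j$ of (4). Extend it to all values by McShane's formula, which preserves the permutation invariance.

By Gaussian concentration [21], the extension is overwhelmingly within $n^{-1/4}$ of its conditional mean given $(t_j,y_j)_j$. This conditional mean is also permutation invariant and $O_B(n^{-1/2})$-Lipschitz.

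Now take two independent copies of $(t_j,y_j)_j$. Partition $[-B,B]^{k+1}$ into cubes of side $n^{-\eta}$, where $\eta=1/(16(M+1))$. For small $\varepsilon$ there are at most $n^{1/8}$ cubes. By Hoeffding's inequality, the two counts in every cube and domain overwhelmingly differ by at most $n^{5/8}$. Matching points within cubes, and the remaining points arbitrarily within domains, gives total squared distance at most
$$C\big(n^{1-2\eta}+B^2n^{3/4}\big).$$
Two independent values of the stable function are therefore overwhelmingly within $O_B(n^{-\eta})\le n^{-\eta/2}$ of each other. By Fubini's theorem, we may fix one of them as the deterministic value. ∎

Let $\bar\theta$ be this deterministic value for $\theta$. Lemma 1 implies that $\sum_a\bar\theta_{a,1}\ge c$ and $|\bar\theta|\prec1$. Let $\kappa$ be the coordinate of $\bar\theta$ corresponding to $\operatorname{tr}(\Sigma_0H_0^{-1})$, and put
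$$\tau=\operatorname{tr}\Big[\Sigma_0\Big(n\sum_a\bar\theta_{a,1}\Sigma_a\Big)^{-1}\Big],\qquad A(w)=A(w,\bar\theta),\qquad A(0)=0 .$$
Both $\tau$ and $\kappa$ lie in $[0,C]$. These choices define $f$ in (3).

Let $\mathcal V$ be the convex set of $\vartheta$ with $|\vartheta-\bar\theta|\le\sqrt{r_n}$ and all $\vartheta_{a,1}\ge0$. Take $B=n^\varepsilon$. By (13), $A$ and $\partial_\theta A$ are $O_B(1)$ and $O_B(1)$-Lipschitz on $\{B^{-1}\le|w|\le B\}\times\mathcal V$.

Call $(w,X,y,Z_0)$ *$B$-typical* if:

1. the configuration is $B$-regular, and $|x_0|/\sqrt n,|y_0|,|u_0|\le B$;
2. each of $|\theta-\bar\theta|$, $|x_0^\top K^{-1}x_0-\tau|$ and $|x_0^\top H_0^{-1}x_0-\kappa|$ is at most $Br_n$;
3. $|x_0^\top A(w,\vartheta)|+|x_0^\top\partial_\theta A(w,\vartheta)|\le B$ for all $\vartheta\in\mathcal V$.

**Lemma 5.** *For $s\in\{0,1\}$ and every $\varepsilon>0$, it is overwhelming that $(W_s,X,y,Z_0)$ is $n^\varepsilon$-typical.*

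*Proof.* For $s=0$, the sample $Z_0$ is independent of the configuration. Conditions 1 and 2 follow from Lemmas 1 and 4 and from (5). Here we use that $K$ differs from $\sum_jv_j^2\Sigma_j$ by a matrix of bounded rank, which changes $\operatorname{tr}(\Sigma_0K^{-1})$ by $O_B(1/n)$. Condition 3 follows from (5) on a $(1/n)$-net of $\mathcal V$, which has polynomial size.

For $s=1$, we have $|W_1-W_0|\prec n^{-1/2}$ and $|X(W_1-W_0)|\prec1$ by (7). The Lipschitz bounds above transfer every condition except the one on $x_0^\top H_0^{-1}x_0$.

For that condition, put $q_s=H_0(W_s)^{-1}x_0$. Then $|q_1|\prec n^{-1/2}$ and $|Xq_1|\prec1$. Independence and (5) give the coordinatewise bounds $|q_0|_\infty\prec n^{-1}$ and $|Xq_0|_\infty\prec n^{-1/2}$. Further,
$$H_0(W_0)-H_0(W_1)=X^\top D_1X+nD_2,$$
with diagonal matrices satisfying $|D_1|_F,|D_2|_F\prec1$. The resolvent identity gives
$$|x_0^\top(q_1-q_0)|\le|Xq_1|\,|D_1|_F\,|Xq_0|_\infty+n|q_1|\,|D_2|_F\,|q_0|_\infty\prec n^{-1/2}.\qquad∎$$

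## Appendix D. Proof of Theorem 1

Fix a sufficiently small $\varepsilon>0$ and put $B=n^\varepsilon$. Let $\mathcal T_s$ be the event that $(W_s,X,y,Z_0)$ is $B$-typical. Define
$$f_s(w,Z_0)=-v_0x_0^\top A(w)-s\tau v_0^2+\frac{\kappa v_0'}{1+s\kappa v_0'},\qquad\text{so that}\quad f=\int_0^1f_s\,ds .$$
Apply Lemma 3, the Sherman–Morrison formula, and the mean value theorem in $\theta$. At every $2B$-typical point with $w=W_s(X)$, they give
$$\delta(V_s)=f_s(w,Z_0)+O_B(r_n).\tag{16}$$

**Lemma 6.** *Let $Q_0$ be the law of $W_0$. Then:*

(a) $\ \mathbb P(\mathcal T_1,\ W_1\in E\mid Z_0)\le e^{n^{-c}}\int_Ee^{f(w,Z_0)}Q_0(dw)$ *for every Borel set $E$;*

(b) $\ \mathbb E[\mathbf 1_{\mathcal T_0}e^{f(W_0,Z_0)}]\le e^{n^{-c}}$;

(c) $\ |\mathbb E[\mathbf 1_{\mathcal T_1}f_1(W_1,Z_0)]|\le n^{-c}$.

*Proof.* Condition on $(y,Z_0)$ and regard $\mathcal T_s$ as a set of matrices. Consider the differential equation
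$$\dot X_s=-V_s(X_s).$$
By (11), every solution satisfies
$$\frac d{ds}W_s(X_s)=-H_s^{-1}(v_0x_0+\mathcal D\dot X_s)=0 .$$
The minimizer therefore has a constant value $w$ along the solution.

Start in $\mathcal T_1$ at time $1$, or in $\mathcal T_0$ at time $0$. While the solution is $2B$-typical, (12) shows that each row has speed $O_B(n^{-1/2})$, so $|\dot X_s|_F=O_B(1)$. In addition,
$$|\dot u_j|=|v_0u_0\psi_j|/\Psi=O_B(1/n).$$
It follows that $\theta$ changes by $O_B(n^{-1/2})$, and so do $K/n$ and $H_0/n$ in operator norm. Condition 3 is unaffected because $w$ is constant. For small $\varepsilon$ and large $n$, the solution thus exists on all of $[0,1]$ and remains $2B$-typical.

Uniqueness of solutions makes $X_0\mapsto X_1$ a diffeomorphism on its domain. Liouville's formula and (16) give, along these solutions,
$$\log\frac{p(X_1)\det(\partial X_1/\partial X_0)}{p(X_0)}=\int_0^1\delta(V_s)(X_s)\,ds=f(w,Z_0)+O_B(r_n).$$
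Changing variables on $\mathcal T_1$ and averaging over $y$ proves (a). Changing variables on $\mathcal T_0$, whose image has $p$-measure at most one, proves (b).

For (c), suppose that $\mathcal T_1$ is nonempty and put $\chi(X)=(1-n^2\operatorname{dist}(X,\mathcal T_1))_+$, using Frobenius distance. The argument for (15) applies also to $W_1$, and shows that every point in the support of $\chi$ is $2B$-typical. Hence $\chi V_1$ is Lipschitz with compact support. Integration by parts gives
$$\int\chi\,\delta(V_1)\,p\,dX=\int\langle V_1,\nabla\chi\rangle\,p\,dX .$$
On $\mathcal T_1$, $\chi=1$ and $\nabla\chi=0$ almost everywhere. Therefore
$$\Big|\int_{\mathcal T_1}\delta(V_1)\,p\,dX\Big|\le n^C\,\mathbb P(\mathcal T_1^c\mid y,Z_0).$$
Average this inequality, and apply Lemma 5 and (16). ∎

Put $J=\mathbb E[\mathbf 1_{\mathcal T_1}f(W_1,Z_0)]$. We show that $I(W;Z_0)=J+O(n^{-c})$ and then evaluate $J$.

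**Upper bound.** Let $N'=0$ on $\mathcal T_1$ and $N'=N$ otherwise, with $N$ from Lemma 2. Define a probability measure on pairs $(w,m)$ by
$$Q(dw,0)=(1-1/n)Q_0(dw),\qquad Q(dw,m)=n^{-1}2^{-m}Q_*(dw)\quad(m\ge1).$$
Lemmas 6(a) and 2 bound the conditional density of $(W_1,N')$ with respect to $Q$. Thus
$$I(W;Z_0)\le\mathbb E\,D(P_{W_1,N'|Z_0}\|Q)\le J+O(n^{-c})+\mathbb E\big[\mathbf 1_{\mathcal T_1^c}(\log n+N+N^C)\big].$$
The last term is negligible by the Cauchy–Schwarz inequality and Lemmas 2 and 5.

**Lower bound.** Let $\widetilde Z$ be a copy of $Z_0$ that is independent of all the data. By (5), (7) and the Lipschitz bound for $A$,
$$f(W_1,\widetilde Z)-f(W_0,\widetilde Z)\prec n^{-1/2}.$$
Outside an event of probability $e^{-n^{c_1}}$, for some $c_1\in(0,1)$, this difference is at most $n^{-1/4}$ in absolute value and $(W_0,X,y,\widetilde Z)$ is $B$-typical.

Let $\bar f$ be $f$ truncated to $[-m,m]$, where $m=n^{c_1/2}$. Lemma 6(b) gives
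$$\mathbb Ee^{\bar f(W_1,\widetilde Z)}\le e^{-m}+e^{n^{-1/4}+n^{-c}}+e^{m-n^{c_1}}\le1+O(n^{-c}).\tag{17}$$
Lemma 5 holds for every $\varepsilon$, so $f(W_1,Z_0)\prec1$. Also $|f|\le n^C$ on $\mathcal T_1$. Hence $\mathbb E\bar f(W_1,Z_0)=J+O(n^{-c})$. The Donsker–Varadhan inequality now gives
$$I(W;Z_0)\ge\mathbb E\bar f(W_1,Z_0)-\log\mathbb Ee^{\bar f(W_1,\widetilde Z)}\ge J-O(n^{-c}).$$

**Evaluation.** By Lemma 6(c), we may subtract $f_1$ from $f$ in the definition of $J$. The term containing $A$ cancels, leaving
$$J=\mathbb E\Big[\frac\tau2v_0^2+\log(1+\kappa v_0')-\frac{\kappa v_0'}{1+\kappa v_0'}\Big]+O(n^{-c}).\tag{18}$$
The leverage satisfies $h_0/(1-h_0)=v_0'x_0^\top H_0^{-1}x_0$. By Lemma 5, the last two terms in (18) contribute $\mathbb E\varphi(h_0)+O(n^{-c})$.

The same lemma gives $\bar\theta_{a,1}=n^{-1}\sum_{j\in a}\mathbb Ev_j^2+O(n^{-c})$ and $\mathbb Ev_0^2\prec1$. Since $\sum_a\bar\theta_{a,1}\ge c$, it follows that
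$$\tau\,\mathbb Ev_0^2=\operatorname{tr}(G_0G^{-1})+O(n^{-c}).$$
This proves (2). ∎

For Remark 2, data processing gives the upper bound. Replacing $W$ by $\widehat W$ changes $f$ by $\prec n^{-1/2}$ at both $Z_0$ and $\widetilde Z$, so the proof of the lower bound still applies.

## Appendix E. Proof of Theorem 2

Let $\widetilde P$ have density $e^{\bar f}/\Lambda$ with respect to $P_W\otimes\mu_0$, where $\Lambda=\mathbb Ee^{\bar f(W,\widetilde Z)}$. Then
$$0\le D(P_{WZ_0}\|\widetilde P)=I(W;Z_0)-\mathbb E\bar f(W,Z_0)+\log\Lambda .$$
By Appendix D and (17), both this divergence and $|\log\Lambda|$ are $O(n^{-c})$.

Pinsker's inequality implies $\mathbb E_P|\log(dP/d\widetilde P)|\le D+\sqrt{2D}$, where $D=D(P\|\widetilde P)$. Hence $\mathbb E|\imath-\bar f|=O(n^{-c})$. Since $\bar f=f$ overwhelmingly, Markov's inequality completes the proof. ∎

## Appendix F. Proof of Theorem 3

By exchangeability, the same $\kappa$ may be used for all samples in domain $a$. Lemma 5 and a union bound show that, overwhelmingly and for all $i\in a$,
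$$\varphi(h_i)=\varphi\Big(\frac{\kappa v_i'}{1+\kappa v_i'}\Big)+O(n^{-c}).$$
The function on the right is Lipschitz in $v_i'$. Its sum over $j\in a$, divided by $n$, is therefore stable, as is $n^{-1}\sum_{j\in b}v_j^2$ for each domain $b$.

By Lemma 4 and (7), these statistics concentrate when evaluated at $W$. Restoring the term of sample $0$ changes them by $\prec1/n$. They are thus overwhelmingly within $O(n^{-c})$ of their means.

Since $G\succeq cn\,\mathrm{Id}$ and $n_a\ge n/M$, the estimator $\widehat I_a$ is overwhelmingly within $O(n^{-c})$ of the right side of (2). Theorem 1 finishes the proof. ∎
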